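# How Large Can the Step Size of iPiano Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal algorithm iPiano minimizes the sum of a smooth, possibly non-convex function and a convex function. It is known to converge for step sizes $\alpha<2(1-\beta)/L$, where $\beta$ is the inertial parameter and $L$ the Lipschitz constant of the gradient. We ask where convergence actually ends. We give a closed-form function $a_0(\beta)$ such that iPiano converges on all problems if $\alpha L<a_0(\beta)$, and fails on some problem if $\alpha L>1.01\,a_0(\beta)$. It exceeds the known bound for every $\beta>0$, by a factor that tends to two as $\beta\to1$. For $\beta\le2/\sqrt3-1$ and for $\beta\ge3/4$ we determine the threshold exactly and show that the proximal term has no influence on it. For large inertia the critical orbits are helices, and planar cycles do not always suffice. In contrast, the known constant $2$ is optimal for the lazy backtracking variant.

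**Key words.** non-convex optimization, iPiano, Heavy-ball method, step size, periodic orbits, Kurdyka–Łojasiewicz inequality

## 1. Introduction

Adding inertia to a gradient method costs almost nothing per iteration, but it restricts the step size. For non-convex problems, the standard restriction comes from one particular Lyapunov function. Part of the restriction may therefore be due to the proof.

We examine this for the algorithm iPiano of Ochs, Chen, Brox and Pock [11]. It addresses

$$\min_{x\in\mathbb R^N}\ h(x)=f(x)+g(x),\tag{1.1}$$

where $f$ has an $L$-Lipschitz gradient, $g$ is proper, lower semi-continuous and convex, and $h$ is coercive. For $\alpha>0$ and $\beta\in[0,1)$, the iteration starts from rest, $x^{-1}=x^0\in\operatorname{dom}g$, and reads

$$x^{n+1}=(I+\alpha\partial g)^{-1}\big(x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1})\big).\tag{1.2}$$

Convergence is proved in [11] for $\alpha L<2(1-\beta)$. On convex quadratics, the iteration is stable up to $2(1+\beta)$. At the value $\beta=0.8$ recommended in [11], these bounds differ by a factor of nine. So we ask: *what is the largest step size for which iPiano always converges, and does the proximal step reduce it?*

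Let $a^*(\beta)$ be the supremum of all $a$ such that $\alpha L<a$ implies $x^{n+1}-x^n\to0$ for all problems (1.1), all dimensions and all starting points.

**Contributions.** Put $r=(1-\beta)/(1+\beta)$ and

$$a_0(\beta)=\begin{cases}2(1+\beta),&\beta\le 2/\sqrt3-1,\\[2pt](1-\beta)\Big(2-r^2+\sqrt{(1-r^2)(4-r^2)}\Big),&\beta\ge2/\sqrt3-1.\end{cases}\tag{1.3}$$

We prove that $a_0\le a^*\le1.01\,a_0$ for all $\beta$ (Theorem 4.4). In particular, $a^*(\beta)\sim4(1-\beta)$ as $\beta\to1$, and $a^*(0.8)\approx0.79444$, compared with the known bound $0.4$. In the enlarged range we obtain convergence of the function values, criticality of cluster points, an $O(1/n)$ rate, and finite length under the Kurdyka–Łojasiewicz (KL) property.

For $\beta\le2/\sqrt3-1$ we have $a^*=a_0$. For $\beta\ge3/4$ we show that $a^*$ is the first value at which two explicit polynomial inequalities in one variable have a common solution (Theorem 4.9). They express that the iterates can travel along a helix. All our counterexamples have $g=0$. Hence, in both ranges, iPiano has exactly the same threshold as the Heavy-ball method.

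We also explain the classical constant. If the curvature of $f$ lies in $[-\ell,L]$ and $\beta\ell\ge L$, the exact threshold is $2(1-\beta)(1/L+1/\ell)$ (Corollary 4.5). Thus $2(1-\beta)/L$ is the right bound when only the upper curvature is known, as it is in backtracking.

Throughout, the smoothness of $f$ is required on all of $\mathbb R^N$, whereas [11] requires it only on $\operatorname{dom}g$.

## 2. Related Work

**Inertial forward-backward splitting.** For $g=0$, (1.2) is Polyak's Heavy-ball method [14]. Zavriev and Kostyuk [18] obtained the bound $2(1-\beta)/L$ for non-convex $f$, and [11] extended it to (1.1). Later work treats non-convex $g$ [3], local convergence [10], inexact steps and line searches [2], and a second inertial term [7]. The step size condition of [7] reduces to the same bound for (1.2). We know of no larger global range for (1.2) on the class (1.1). Without inertia, the role of two separate curvature bounds is analyzed in [15].

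**Cycles and multipliers for strongly convex functions.** Lessard, Recht and Packard [8] analyzed the Heavy-ball method with Zames–Falb multipliers [17] and exhibited a cycle. Goujaud, Taylor and Dieuleveut constructed cycles on regular polygons [5]. They also observed a gap between these cycles and the region covered by Lyapunov functions [6]. A cycle with several harmonics appears in [4].

The closest work is that of Pasechnyuk-Vilensky and Takáč [12, 13]. For smooth strongly convex objectives, they characterize convergence by an infinite linear feasibility problem over mixtures of rotations. They give a sufficient "lag-one" test, show that it is exact at resonant parameters, and find an intricate arithmetic structure in the gaps. Our polynomial $Q$ below is their test, continued to negative curvature. We also use their ideas of superposing rotations and of adding a coordinate to start from rest.

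These works have no proximal term, and their estimates refer to the unique minimizer. The new ingredients here are a multiplier for $g$ that cancels the effect of the proximal step, an energy estimate that needs no reference point, and the reduction of the exact threshold to one family of helices.

## 3. An abstract convergence result

### 3.1. Preliminaries

Fix $\beta\in[0,1)$ and write $\varepsilon=1-\beta$. For $a,b>0$, put $c=(a-b)/2$ and $\rho=(a+b)/2$. A function $F\in C^1(\mathbb R^N)$ has *curvature in* $[-b,a]$ if $\frac a2\|\cdot\|^2-F$ and $F+\frac b2\|\cdot\|^2$ are convex. Equivalently, $\nabla F-cI$ is $\rho$-Lipschitz. From now on, $f$ in (1.1) has curvature in $[-\ell,L]$ with $\ell,L>0$. The setting of the introduction is $\ell=L$.

**Lemma 3.1** (interpolation). *Finitely many triples $(x_i,p_i,F_i)$ satisfy $F(x_i)=F_i$ and $\nabla F(x_i)=p_i$ for some $F$ with curvature in $[-b,a]$ if and only if, for all $i,j$,*

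$$F_j-F_i-\tfrac12\langle p_i+p_j,x_j-x_i\rangle\le\tfrac\rho4\|x_j-x_i\|^2-\tfrac1{4\rho}\|p_j-p_i-c(x_j-x_i)\|^2.\tag{3.1}$$

*In that case $F$ can be chosen coercive and semi-algebraic.*

*Proof.* The equivalence is the smooth convex interpolation theorem of [16], applied to $\psi=F+\frac b2\|\cdot\|^2$. Put $q_i=p_i+bx_i$ and $\psi_i=F_i+\frac b2\|x_i\|^2$, and let $\psi$ be the convex conjugate of

$$w\mapsto\max_i\big\{\langle x_i,w\rangle-\psi_i+\tfrac1{4\rho}\|w-q_i\|^2\big\}.$$

Condition (3.1) says that at $w=q_j$ the maximum is attained by $i=j$, so $\psi$ interpolates the data. It is convex and semi-algebraic, with $2\rho$-Lipschitz gradient, and $\psi(x)\ge\rho\|x\|^2-O(1+\|x\|)$. Hence $F(x)\ge\frac a2\|x\|^2-O(1+\|x\|)$. ∎

Write $z=e^{i\theta}$, $u=1-\cos\theta\in[0,2]$, $w_k=1-\cos k\theta$, and $P=1+\beta-z-\beta\bar z$. For $k\in\mathbb Z$ we use the following polynomials in $u$:

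$$\begin{aligned}Q&=Q_{a,b}=4\beta u^2-2(a-\beta b-\varepsilon^2)u+2\varepsilon(a+b)-ab,\\
W_k&=\frac{w_k}{u},\qquad T_k=W_k+W_{k-1}-1=\frac{2\cos\frac\theta2\,\sin\frac{k\theta}2\,\sin\frac{(k-1)\theta}2}{\sin^2\frac\theta2},\\
D_k&=QW_k-2\rho\varepsilon T_k.\end{aligned}$$

Note that $W_k(0)=k^2$, $T_k(0)=2k(k-1)$ and $D_1=Q$. We have $\operatorname{Re}P=(1+\beta)u$, $\operatorname{Im}P=-\varepsilon\sin\theta$, and $uT_k=(2-u)w_k-\sin\theta\sin k\theta$. Therefore

$$uD_k=w_k\big(|P-c|^2-\rho^2\big)+2\rho\varepsilon\sin\theta\sin k\theta.\tag{3.2}$$

**Definition 3.2.** The pair $(a,b)$ is *certified* if there are an integer $K\ge2$ and numbers $\eta\ge0$, $t_1,t_2,\ldots\ge0$ with the following properties.

- **(C1)** $\sum_j j^2t_j<\infty$ and $\sum_jt_j\le\rho(1-\eta)$.
- **(C2)** $Y^2\le(1+\eta W_K)(Q+\eta D_K)$ on $[0,2]$, where
$$Y=2\beta u+\varepsilon-a+\eta(2\beta u+\varepsilon+b)W_K+\sum_jt_jW_j.$$

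### 3.2. An energy inequality

The next lemma takes the place of a Lyapunov function. It allows a residual in the iteration, which we need in Subsection 3.3.

**Lemma 3.3.** *Let $(a,b)$ be certified, $0<a'<a$ and $0<b'<b$. There are $c_0,C>0$ with the following property. Let $F$ have curvature in $[-b',a']$, let $G$ be proper, lower semi-continuous and convex, and put $H=F+G$. Let $s_n\in\partial G(x_n)$ for $n\ge0$, set $(x_n,s_n)=(x_0,s_0)$ for $n<0$, and define*

$$d_n=x_n-x_{n-1},\qquad p_n=\nabla F(x_n),\qquad e_n=d_{n+1}-\beta d_n+p_n+s_{n+1}.$$

*If $\|d\|^2=\sum_n\|d_n\|^2$ and $\|e\|^2=\sum_{n\ge-1}\|e_n\|^2$ are finite, then $H(x_n)$ has a finite limit $H_\infty$, and*

$$c_0\|d\|^2\le H(x_0)-H_\infty+C\|e\|^2.\tag{3.3}$$

*Proof.* The first differences of $(x_n)$, $(p_n)$ and $(s_n)$ are square summable. Take their Fourier transforms, with the convention $\hat y=\sum_ny_nz^{-n}$, and divide them by $1-\bar z$. Call the results $X$, $Z$ and $\tilde S$. Let $\int$ denote the mean over the unit circle, and extend $\langle\cdot,\cdot\rangle$ to a Hermitian product, linear in its first argument. Put

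$$S=\bar z(PX-Z).$$

Since $P=-(z-\beta)(1-\bar z)$, the function $z(1-\bar z)(\tilde S-S)$ is the transform of $(e_n-e_{n-1})$. Its $L^2$ norm is at most $2\|e\|$.

*Step 1: summing the basic inequalities.* Define

$$\tau_F(k)=\sum_{n\in\mathbb Z}\Big[F(x_{n+k})-F(x_n)-\tfrac12\langle p_n+p_{n+k},x_{n+k}-x_n\rangle\Big],$$

and define $\tau_G(k)$ in the same way from $G$ and $s_n$. The terms are bounded in modulus by $\frac\rho4\|x_{n+k}-x_n\|^2$ and by $\frac12\langle s_{n+k}-s_n,x_{n+k}-x_n\rangle$, respectively. So both series converge absolutely.

For $k\ge1$, the $n$-th term of $\tau_F(k)$ minus the terms $n,\dots,n+k-1$ of $\tau_F(1)$ equals

$$\tfrac12\sum_{j=1}^k\langle p_{n+j-1}+p_{n+j}-p_n-p_{n+k},\,d_{n+j}\rangle.$$

Parseval's identity gives

$$\tau_F(k)=k\tau_F(1)+\int(k\sin\theta-\sin k\theta)\operatorname{Im}\langle Z,X\rangle.$$

Both sides are odd in $k$, so this holds for all $k\in\mathbb Z$. The same identity holds for $G$ with $\tilde S$ in place of $Z$. Summing (3.1) over all pairs $(n,n+k)$ now yields

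$$2\rho k\,\tau_F(1)\le\int\Big[w_k\big(\rho^2\|X\|^2-\|Z-cX\|^2\big)+2\rho(\sin k\theta-k\sin\theta)\operatorname{Im}\langle Z,X\rangle\Big].\tag{3.4}$$

The map $\nabla F-cI$ is $\rho'$-Lipschitz with $\rho'=\max\{a'-c,\,b'+c\}<\rho$. For $k=1$ we may therefore subtract $c_1\|d\|^2$ from the right-hand side, where $c_1=\rho(\rho-\rho')/2$.

For $G$ we use the bound on the terms of $\tau_G(k)$ stated above, and then replace $\tilde S$ by $S$. As $|1-z^k+ik\sin\theta|\le k^2|1-z|^2$, we obtain

$$k\,\tau_G(1)\le\int\operatorname{Re}\big[(1-z^k+ik\sin\theta)\langle S,X\rangle\big]+2k^2\|d\|\|e\|.\tag{3.5}$$

*Step 2: the change in $H$.* We have $p_n+s_n=\xi_n+e_{n-1}$, where $\xi_n=p_n-p_{n-1}-d_n+\beta d_{n-1}$ is square summable with transform $Z+S$. Sum the first differences of $H(x_n)$ over $n\ge0$. This shows that $H_\infty$ exists and that

$$H_\infty-H(x_0)\le\tau_F(1)+\tau_G(1)+\int\sin\theta\,\operatorname{Im}\langle Z+S,X\rangle+\|d\|\|e\|.\tag{3.6}$$

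*Step 3: the multipliers.* Put $M=w_1+\eta w_K$, $M'=\sin\theta+\eta\sin K\theta$, and

$$\Omega=\varepsilon M+\rho(1-z)+\eta\rho(z-z^{K+1})+z\sum_jt_jw_j.$$

With $E_k=1-z^k$, we have

$$w_k=\tfrac12(E_k+E_{-k}),\qquad z-z^{K+1}=E_{K+1}-E_1,\qquad zw_j=\tfrac12(E_{1+j}+E_{1-j})-E_1.$$

By (C1), it follows that $\Omega=\sum_k\nu_kE_k$ with

$$\nu_k\ge0,\qquad\sum_kk^2\nu_k<\infty,\qquad\sum_kk\nu_k=\rho(1+\eta K)=:\mu.$$

Moreover, $\bar P=2\beta u+\varepsilon(1-\bar z)$ gives

$$M(\bar P-c)+i\rho M'+\bar z\Omega=uY.\tag{3.7}$$

Add (3.4) for $k=1$, then $\eta$ times (3.4) for $k=K$, and $2\nu_k$ times (3.5) for every $k$. Both $\tau_F(1)$ and $\tau_G(1)$ receive the weight $2\mu$. With (3.6), we find

$$2\mu\big(H_\infty-H(x_0)\big)\le\int\Lambda-c_1\|d\|^2+C\|d\|\|e\|,$$

where

$$\Lambda=M\big(\rho^2\|X\|^2-\|Z-cX\|^2\big)+2\rho M'\operatorname{Im}\langle Z,X\rangle+2\operatorname{Re}\big(\Omega\langle S,X\rangle\big).$$

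Substitute $V=zS$ and $Z=PX-V$. By (3.2) and (3.7),

$$\Lambda=-u\Big[(Q+\eta D_K)\|X\|^2-2Y\operatorname{Re}\langle V,X\rangle+(1+\eta W_K)\|V\|^2\Big].$$

This is non-positive by (C2). Young's inequality gives (3.3). ∎

### 3.3. Convergence for certified pairs

Lemma 3.3 assumes that the steps are square summable. We remove this assumption by a homotopy in the step size, following the idea of Megretski and Rantzer [9].

For a sequence $(x_n,s_n)_{n\ge0}$ in the graph of $\partial g$, with $d_0=0$, define its *$t$-residual* by

$$r_n(t)=\tfrac1t(d_{n+1}-\beta d_n)+\nabla f(x_n)+s_{n+1},\qquad n\ge0.$$

Call $t>0$ *stable* if every such sequence with square summable $t$-residual has square summable steps $d_n$.

**Lemma 3.4.** *If $(a,b)$ is certified, $\alpha L<a$ and $\alpha\ell<b$, then $\alpha$ is stable.*

*Proof.* Write $\|d\|_m^2=\sum_{n\le m}\|d_n\|^2$. The descent lemma and convexity give

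$$h(x_{n+1})\le h(x_n)+\langle\nabla f(x_n)+s_{n+1},d_{n+1}\rangle+\tfrac L2\|d_{n+1}\|^2.$$

Summation yields $(\varepsilon/t-L/2)\|d\|_m^2\le h(x_0)-\inf h+\|r(t)\|\,\|d\|_m$. Thus every $t<2\varepsilon/L$ is stable.

For all $t\le\alpha$, the function $tf$ has curvature in $[-\alpha\ell,\alpha L]$. Apply Lemma 3.3 to $tf$ and $tg$. Whenever $d$ and $r(t)$ are square summable,

$$\|d\|\le C_0+\gamma\|r(t)\|,\tag{3.8}$$

where $\gamma$ is independent of $t\le\alpha$ and $C_0$ depends on the sequence only through $(x_0,s_0)$.

Let $t\le\alpha$ be stable, let $|1/t-1/t'|\le1/(4\gamma)$, and take a sequence with square summable $t'$-residual. Keep it up to index $m$, and continue it by (1.2) with step size $t$. The $t$-residual of the new sequence has finite support and norm at most $\|r(t')\|+\|d\|_m/(2\gamma)$. By stability of $t$ and (3.8),

$$\|d\|_m\le C_0+\gamma\|r(t')\|+\tfrac12\|d\|_m.$$

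Since $m$ is arbitrary, $t'$ is stable. Finitely many such steps lead to $\alpha$. ∎

Recall that $h$ has the *KL property* at $x^*$ if

$$\varphi'\big(h(x)-h(x^*)\big)\operatorname{dist}(0,\partial h(x))\ge1$$

for all $x$ near $x^*$ with $h(x)-h(x^*)$ positive and small. Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ away from $0$. Semi-algebraic functions have this property; see [1]. We abbreviate $\Delta_n=\|x^n-x^{n-1}\|$.

**Theorem 3.5** (Convergence to a critical point). *Let $(a,b)$ be certified, $\alpha L<a$ and $\alpha\ell<b$. Every sequence generated by (1.2) satisfies the following.*

*(a) The values $h(x^n)$ converge. With $C$ depending only on $\alpha,\beta,\ell,L$,*

$$\sum_n\Delta_n^2\le C\big(h(x^0)-\inf h\big),\qquad\min_{1\le n\le m}\operatorname{dist}(0,\partial h(x^n))^2\le C\,\frac{h(x^0)-\inf h}{m}.$$

*(b) The sequence is bounded. Every cluster point $x^*$ is critical, and $h(x^*)=\lim h(x^n)$.*

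*(c) If $h$ has the KL property at a cluster point $x^*$, then $\sum_n\Delta_n<\infty$ and $x^n\to x^*$.*

*Proof.* For $m\ge1$, let $s^m\in\partial g(x^m)$ be the subgradient produced by (1.2), and put $\sigma_m^2=\Delta_m^2+\Delta_{m-1}^2$. Then

$$\operatorname{dist}(0,\partial h(x^m))\le\|\nabla f(x^m)+s^m\|\le C\sigma_m.\tag{3.9}$$

The shifted sequence $(x^{m+n},s^{m+n})_{n\ge0}$ has only one possibly non-zero residual, $r_0(\alpha)=\beta(x^m-x^{m-1})/\alpha$. By Lemmas 3.4 and 3.3, $h(x^n)$ converges to some $h_\infty$. Moreover, for some $c_2>0$,

$$2c_2R_m\le h(x^m)-h_\infty+C\sigma_m^2,\qquad R_m:=\sum_{n\ge m-1}\Delta_n^2<\infty.\tag{3.10}$$

(a) Take $m=1$. We have $\Delta_0=0$ and $h(x^1)\le h(x^0)+\frac L2\Delta_1^2$. Let $\tilde x$ be the forward-backward step from $x^0$ with step size $1/L$. Then $\frac L2\|\tilde x-x^0\|^2\le h(x^0)-\inf h$. The length of a forward-backward step is non-decreasing in the step size, and its ratio to the step size is non-increasing (proximal monotonicity, see [11]). Hence $\Delta_1\le\max\{1,\alpha L\}\|\tilde x-x^0\|$. This proves the first bound, and (3.9) gives the second.

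(b) Boundedness follows from coercivity. If $x^{n_j}\to x^*$, then $s^{n_j}\to-\nabla f(x^*)$ by (3.9), so $-\nabla f(x^*)\in\partial g(x^*)$. The subgradient inequality at $x^{n_j}$ and lower semi-continuity give $g(x^{n_j})\to g(x^*)$.

(c) We adapt the usual KL argument [1] to the tails $R_m$, which we may assume positive. Let $m$ be large, and let $x^m$ lie in the KL neighborhood $U$. By (3.10), either $C\sigma_m^2\ge c_2R_m$ or $h(x^m)-h_\infty\ge c_2R_m$. In the second case, the KL inequality and (3.9) give $C\varphi'(c_2R_m)\sigma_m\ge1$.

In both cases $\Phi'(R_m)\sigma_m\ge1$, where $\Phi(t)=C'(\sqrt t+\varphi(c_2t))$ for a suitable constant $C'$. Since $\Phi$ is concave and $R_m-R_{m+2}=\sigma_m^2$,

$$\sigma_m\le\Phi(R_m)-\Phi(R_{m+2}).$$

As long as the iterates from index $m_0$ on stay in $U$, their length is thus at most $2\Phi(R_{m_0})$. The next step has length at most $\sqrt{R_{m_0}}$. If $m_0$ is large and $x^{m_0}$ is close to $x^*$, the iterates never leave $U$, and the claim follows. ∎

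Below, "iPiano *converges*" means that (a)–(c) hold for all problems with the given curvature bounds. "iPiano *fails*" means that $\Delta_n\not\to0$ for some such problem with $g=0$ and $f$ semi-algebraic, and some starting point.

## 4. The step size of iPiano

### 4.1. Convergence analysis

**Theorem 4.1.** *If $Q_{\alpha L,\alpha\ell}>0$ on $[0,2]$, then iPiano converges.*

*Proof.* Choose $a>\alpha L$ and $b>\alpha\ell$ with $Q_{a,b}\ge0$ on $[0,2]$. We may assume $a\ge2\varepsilon$, because

$$Q_{2\varepsilon,b}=\varepsilon^2(4-2u)+4\beta u(u-\varepsilon)+2\beta bu\ge0\quad\text{on }[0,2].$$

Let $v$ minimize $Q$ on $[0,2]$. Take $\eta=0$, $t_1=a-\varepsilon-2\beta v$, and $t_j=0$ for $j\ge2$. Then $Y=2\beta(u-v)$ and $Y^2\le4\beta(u-v)^2\le Q$, which is (C2).

It remains to show $0\le t_1\le\rho$.

- If $v>0$, then $Q'(v)\le0$ gives $2\beta v\le a/2$. So $t_1\ge a/2-\varepsilon\ge0$, and this is also true for $v=0$.
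- If $v<2$, then $Q'(v)\ge0$ gives $t_1\le(a+\beta b)/2-\varepsilon+\varepsilon^2/2\le\rho$.
- If $v=2$, then $Q(2)=(2+2\beta-a)(2+2\beta+b)\ge0$ gives $t_1=a-1-3\beta\le a/2\le\rho$.

Theorem 3.5 concludes the proof. ∎

### 4.2. Periodic orbits

**Proposition 4.2.** *Let $\theta_1,\theta_2\in(0,\pi]$ be rational multiples of $\pi$, let $u^{(i)}=1-\cos\theta_i$, and let $\lambda\ge0$. Suppose that for the pair $(a,b)$*

$$D_k(u^{(1)})+\lambda D_k(u^{(2)})\le0\qquad\text{for all }k\in\mathbb Z.$$

*Then iPiano fails whenever $\alpha L>a$ and $\alpha\ell>b$. The example lies in $\mathbb R^5$, and in $\mathbb R^3$ if $\lambda=0$.*

*Proof.* In $\mathbb C^2=\mathbb R^4$, consider the periodic sequences

$$x_j=\Big(\frac{e^{ij\theta_1}}{\sqrt{u^{(1)}}},\ \frac{\sqrt\lambda\,e^{ij\theta_2}}{\sqrt{u^{(2)}}}\Big),\qquad p_j=(1+\beta)x_j-x_{j+1}-\beta x_{j-1},\qquad F_j=0.$$

The $i$-th component of $p_j$ is $P(e^{i\theta_i})$ times that of $x_j$. By (3.2), condition (3.1) for the pair $(j,j+k)$ is exactly the hypothesis. Let $F$ be the interpolant from Lemma 3.1.

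To start from rest, we add a coordinate, as in [12]. Fix $0<\kappa<\min\{a,\varepsilon\}$, and let $y_{n+1}=y_n-\kappa y_n+\beta(y_n-y_{n-1})$ with $y_{-1}=y_0=1$. The quantity $\frac\kappa2y_n^2+\frac\beta2(y_n-y_{n-1})^2$ is non-increasing, and it decreases strictly in the first step. Hence $|y_n|\le1-\varrho$ for all $n\ge1$ and some $\varrho>0$. Define

$$\alpha f(x,y)=\delta^2F(x/\delta)+\tfrac\kappa2y^2-\delta\beta\,\langle x_0-x_{-1},\,x-\delta x_0\rangle\Big(1-\frac{\|x-\delta x_0\|^2+(y-1)^2}{\varrho^2}\Big)_+^2.$$

The last term has compact support and an $O(\delta)$-Lipschitz gradient. For small $\delta>0$, the function $f$ is therefore coercive and semi-algebraic, with curvature in $[-\ell,L]$.

Start from rest at $(\delta x_0,1)$. The last term supplies the missing inertia in the first step, and its gradient vanishes at all later iterates. Thus the $n$-th iterate is $(\delta x_n,y_n)$, and $\Delta_n\ge\delta\sqrt2$ for $n\ge1$. ∎

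Write $u_K=1-\cos(2\pi/K)$ for $K\ge2$. The next corollary uses the regular polygons of [5].

**Corollary 4.3.** *If $Q_{\alpha L,\alpha\ell}(u_K)<0$ for some $K\ge2$, then iPiano fails.*

*Proof.* Choose $a<\alpha L$ and $b<\alpha\ell$ with $Q_{a,b}(u_K)\le0$. The product formula for $T_k$ shows that $T_k(u_K)\ge0$ for all $k$. Hence $D_k(u_K)\le0$, and Proposition 4.2 applies with $\lambda=0$. ∎

### 4.3. Rules for choosing the step size

**Constant step size.** Let $\ell=L$. As a polynomial in $a$, $Q_{a,a}(u)$ factors as $(A(u)-a)(a-A_-(u))$, where

$$A(u)=\varepsilon(2-u)+\sqrt{2\varepsilon^2(2-u)+(1+\beta)^2u^2},\qquad A_-(u)=2\varepsilon(2-u)-A(u)\le0.$$

Put $a_P(\beta)=\min_{K\ge2}A(u_K)$.

**Theorem 4.4.** *Let $\ell=L$. Then iPiano converges for $\alpha L<a_0(\beta)$ and fails for $\alpha L>a_P(\beta)$, and*

$$a_0\le a^*\le a_P\le1.01\,a_0.$$

*Moreover, $a_P/a_0=1+O(\varepsilon^4)$ as $\beta\to1$. We have $a_0=a_P$ for all $\beta\le2/\sqrt3-1$ and along a sequence of values of $\beta$ tending to $1$.*

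*Proof.* By Theorem 4.1 and Corollary 4.3, we have convergence below $\min_{[0,2]}A$ and failure above $a_P$. With $r=\varepsilon/(1+\beta)$,

$$\frac{A(u)}{1+\beta}=r(2-u)+\sqrt{(u-r^2)^2+r^2(4-r^2)}.$$

This function is strictly convex. Its minimizer on $\mathbb R$ is $u_*=r^2\big(1+\sqrt{(4-r^2)/(1-r^2)}\big)$, read as $+\infty$ for $r=1$. Its minimum value gives

$$A(u_*)=\varepsilon\kappa,\qquad\kappa=2-r^2+\sqrt{(1-r^2)(4-r^2)}.$$

The point $u_*$ increases with $r$, and equals $2$ at $r=\sqrt3-1$, that is, at $\beta=2/\sqrt3-1$. Hence $\min_{[0,2]}A=a_0$. Equality $a_0=a_P$ holds if $u_*\ge2=u_2$, and whenever $u_*=u_K$ for some $K$.

Now let $u_*\in[u_{K+1},u_K]$. Then $Q_{a_0,a_0}=4\beta(u-u_*)^2$, and evaluation at $u=0$ gives $4\beta u_*^2=a_0(4\varepsilon-a_0)$. The factorization of $Q$ yields

$$\frac{A(u)}{a_0}-1\le\frac{4-\kappa}{\max\{\kappa,\ 2\kappa-4+2u\}}\Big(\frac{u-u_*}{u_*}\Big)^2.$$

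For the nearer endpoint $u$, we have $|u-u_*|/u_*\le(u_K-u_{K+1})/(u_K+u_{K+1})$. This ratio is $1/7$ for $K=2$ and at most $1/5$ for $K\ge3$. There are three cases.

- For $K=2$, we have $\kappa\ge1+\sqrt3$.
- For $K=3$, we have $r^2\le3/7$, so $\kappa\ge3$, and also $u\ge1$.
- For $K\ge4$, we have $r^2\le1/3$, so $\kappa\ge3.23$.

In each case the bound is at most $0.01$. Finally, $4-\kappa=O(\varepsilon^2)$ and $1/K=O(\varepsilon)$, which gives the order $\varepsilon^4$. ∎

**Two curvature bounds.** When negative curvature dominates, the threshold has a simple form.

**Corollary 4.5.** *Let $\beta\ell\ge L$. Then iPiano converges for $\alpha<2(1-\beta)(1/L+1/\ell)$ and fails for every $\alpha$ above this bound.*

*Proof.* Here $Q_{\alpha L,\alpha\ell}$ is increasing on $[0,2]$, and $Q(0)=\alpha\big(2\varepsilon(L+\ell)-\alpha L\ell\big)$. If $Q(0)>0$, apply Theorem 4.1. If $Q(0)<0$, apply Corollary 4.3 with $K$ large. ∎

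**Lazy backtracking.** The variant nmiPiano of [11] starts from an estimate $L_{-1}$. It increases the estimate $L_n$ only when the descent lemma with constant $L_n$ is violated between $x^n$ and $x^{n+1}$. With $\alpha_n=\vartheta(1-\beta)/L_n$, it is covered by [11] for $\vartheta<2$.

**Corollary 4.6.** *For all $\beta\in(0,1)$, $\vartheta>2$ and $L_{-1}>0$, there is a coercive semi-algebraic $f$ with Lipschitz gradient, and a starting point, for which nmiPiano with $g=0$ has $\Delta_n\not\to0$.*

*Proof.* Take $L=L_{-1}$, and choose $\ell\ge L/\beta$ with $2(1+L/\ell)<\vartheta$. On the example from Corollary 4.5, the backtracking test always succeeds. So the step size stays constant, and the run fails. ∎

### 4.4. The exact threshold for large inertia

In this subsection $\beta\ge3/4$, $\ell=L$ and $b=a$. Thus

$$Q=4\beta u^2-2\varepsilon(a-\varepsilon)u+a(4\varepsilon-a),\qquad D_K=QW_K-2a\varepsilon T_K.$$

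Define $a_H(\beta)$ as the infimum of all $a\in(0,4\varepsilon)$ for which there are $K\ge3$ and $u\in[u_K,u_{K-1}]$ with

$$Q(u)\le0\qquad\text{and}\qquad Q(0)D_K(u)\le Q(u)D_K(0).\tag{4.1}$$

We have $a_P<A(0)=4\varepsilon$. The value $a=a_P$ satisfies (4.1), since $T_K$ vanishes at $u_K$ and $u_{K-1}$. So $a_0\le a_H\le a_P$. Formula (1.3) gives $a_0>3.95\varepsilon$. For $a\in[a_0,4\varepsilon)$ it follows that

$$q:=\frac{Q(0)}{2a\varepsilon}=2-\frac a{2\varepsilon}\in\big(0,\tfrac1{40}\big).$$

Condition (4.1) describes the helix $j\mapsto(e^{ij\theta}/\sqrt u,\ \sqrt{2\lambda}\,j)$ with $\lambda=-Q(u)/Q(0)$. It imposes (3.1) for consecutive points and for points one turn apart. We first show that these two constraints imply all the others. We then bend the helix into a closed orbit.

**Lemma 4.7.** *iPiano fails for $\alpha L>a_H$.*

*Proof.* Let (4.1) hold for some $a<\alpha L$, and put $\lambda=-Q(u)/Q(0)$. Since $T_K<0$ on $(u_K,u_{K-1})$, the case $\lambda=0$ forces $u$ to be an endpoint. Corollary 4.3 then applies. So let $\lambda>0$. We have

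$$D_k(u)+\lambda D_k(0)=-2a\varepsilon\big(T_k(u)+\lambda B_k\big),\qquad B_k=2k(k-1)-q\big(k^2-W_k(u)\big),$$

and $2(1-q)k(k-1)\le B_k\le2k(k-1)$ for all integers $k$. By (4.1), $T_K+\lambda B_K\ge0$. We claim that

$$D_k(u)+\lambda D_k(0)\le0\qquad\text{for all }k\in\mathbb Z.\tag{4.2}$$

Only indices with $T_k<0$ need attention. Let $\pi_0=2\pi/\theta\in[K-1,K]$. By the product formula, $T_k<0$ requires $k-1<j\pi_0<k$ for some integer $j\ne0$. In that case $-T_k=\psi(j\pi_0)$, where $\psi$ is the $1$-periodic function with

$$\psi(\tau)=\frac{2\cos\frac\theta2}{\sin^2\frac\theta2}\,\sin\frac{\tau\theta}2\,\sin\frac{(1-\tau)\theta}2\qquad(0\le\tau\le1).$$

This is an increasing concave function of $\operatorname{dist}(\tau,\mathbb Z)$ that vanishes at $0$. Hence

$$-T_k\le|j|\psi(\pi_0)=-|j|T_K\le\lambda|j|B_K,$$

and it suffices to show $B_k\ge|j|B_K$.

- For $j=1$, we have $k=K$.
- For $j=-1$, we have $k=1-K$, and $B_{1-K}-B_K=q(2K-1+W_{K-1}-W_K)\ge0$ because $W_K(u)\le1$.
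- For $|j|\ge2$, we have $k(k-1)\ge|j|(K-1)(2K-1)$, and $(1-q)(2K-1)\ge K$.

This proves (4.2).

Now fix $a'\in(a,\alpha L)$. By (3.2), $D_k(u)/a$ is non-increasing in $a$, and $D_k(0)/a=4\varepsilon k-ak^2$. So for $a'$ the inequalities (4.2) are strict for all $k\ne0$.

For a large integer $m$, let $\theta_2=2\pi/m$, and let $\theta_1$ be a multiple of $\theta_2$ in $(0,\pi]$ nearest to $\theta$. By periodicity, the hypothesis of Proposition 4.2 for $(a',a')$ needs checking only for $0<|k|\le m/2$. In this range $W_k(u^{(2)})\ge4k^2/\pi^2$. Thus (3.2) gives $D_k(u^{(2)})\le-c_3k^2+C|k|$, with $c_3>0$ and $C$ independent of large $m$. Also, $D_k(u^{(1)})$ is bounded uniformly in $k$ and large $m$.

So the hypothesis holds for all $|k|$ above a bound independent of $m$. For the finitely many remaining $k$, it holds for large $m$ by continuity. ∎

**Lemma 4.8.** *If $a_0<a<a_H$, then $(a,a)$ is certified.*

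*Proof. Step 1: the choice of $K$ and $\eta$.* The polynomial $Q$ has two positive roots $v_1<v_2$. Since $a<a_P$, the interval $[v_1,v_2]$ lies in $(u_K,u_{K-1})$ for some $K$. Its midpoint is

$$\bar u=\frac{\varepsilon(a-\varepsilon)}{4\beta}<\frac{3\varepsilon^2}{4\beta}\le\frac1{16}<u_{17}.$$

Hence $K\ge18$ and $u_{K-1}/u_K\le(18/17)^2<9/8$.

Put $\eta_0=-Q(0)/D_K(0)=q/(2K(K-1)-qK^2)$. Since (4.1) is violated, $\eta_0D_K>-Q\ge0$ on $[v_1,v_2]$. Let

$$\eta=\max_{[v_1,v_2]}\frac{-Q}{D_K}\in(0,\eta_0),$$

attained at an interior point $v$. Then $D:=Q+\eta D_K$ satisfies $D(v)=D'(v)=0$ and $D(0)>0$.

We record some bounds. First, $K^2v\ge K^2u_K\ge18^2u_{18}$, $v\le2\pi^2/(K-1)^2$, and $v,v_2\le\frac98\bar u$. Therefore

$$19.5<K^2u_K<K^2v<22.2,\qquad\beta v\le\tfrac{27}{32}\varepsilon^2,\qquad v<\frac\varepsilon{3.5},\qquad q=\frac{4\beta v_1v_2}{2a\varepsilon}\le\tfrac{27}{64}v.$$

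Second, these bounds imply

$$\zeta:=\eta K^2<\frac q{1.86}<\frac1{74},\qquad\delta:=\frac{\zeta(a+\varepsilon)}{2\beta v}<0.19,\qquad\varkappa:=\frac{2\beta v}{a+\varepsilon}<0.09.$$

*Step 2: rescaling.* Let $s=u/v\in[0,2/v]$, $s_1=u_K/v$ and $s_2=u_{K-1}/v$. Square brackets denote divided differences in $s$.

Put $W(s)=W_K(vs)/K^2$. Then $0\le W\le\min\{1,0.103/s\}$. The Fejér polynomial $W_K$ is a non-negative combination of Chebyshev polynomials in $1-u$, so each of its derivatives is largest in modulus at $u=0$. Its Taylor coefficients there give

$$|W'|\le\frac{K^2v}6\le3.7,\qquad\frac{|W''|}2\le\frac{(K^2v)^2}{90}\le5.5,\qquad\frac{|W'''|}6\le\frac{(K^2v)^3}{2520}\le4.4.$$

On $[s_1,2]$, use the identity $sW'=\sin K\theta/(K\sin\theta)-W$, with $K\sin\theta>6.15$ and $W\le0.103$. It gives $|W'|\le0.3$. All roots of $W$ are real and at least $s_1$, so on $[0,s_1]$ the function $W$ decreases and $W(s)\le1-s$. Consequently,

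$$-1\le W[1,s]\le0.3\qquad(0\le s\le2).\tag{4.3}$$

By the product formula, $T_K$ has $K-1$ real positive roots. In the variable $s$ they are $s_1<s_2<s_3<\cdots$, with $s_3=2u_K(2-u_K)/v>3$. Let

$$\Pi(s)=\prod_{i\ge3}(1-s/s_i).$$

From $-T_K'(0)/T_K(0)=(K^2-K+1)/6$ and $v>u_K$, we get

$$\sum_{i\ge3}\frac1{s_i}\ge\frac{u_K(K^2-K+1)}6-2>1.$$

Thus, on $[0,2]$, we have $0<\Pi\le e^{-s}$, and divided differences of $\Pi$ of order $k$ have sign $(-1)^k$.

Put $m_0=(s-v_1/v)(s-v_2/v)$ and $m_1=(s-s_1)(s-s_2)$. Both satisfy $|m_i'(1)|\le1/8$ and $-1/256\le m_i(1)\le0$. For some $\gamma>0$,

$$\frac{D}{4\beta v^2}=m_0(1+\zeta W)-\gamma m_1\Pi=:(s-1)^2\,\Theta(s).$$

*Step 3: lower bounds for $\Theta$.* We have $\Theta=1+\zeta\Gamma_0-\gamma\Gamma_1$, where, by the Leibniz rule,

$$\begin{aligned}\Gamma_0(s)&=W(s)+m_0'(1)W[1,s]+m_0(1)W[1,1,s],\\ \Gamma_1(s)&=\Pi(s)+m_1'(1)\Pi[1,s]+m_1(1)\Pi[1,1,s].\end{aligned}$$

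Step 2 gives $\Gamma_0(0)>0$ and $\zeta|\Gamma_0'|\le(3.7+5.5/8+4.4/256)/74<0.06$.

Let $s\le2$. We have $\Pi[0,1,s]=\Pi[1,s]-\Pi[0,s]$ and $\Pi[0,1,1,s]=\Pi[1,1,s]-\Pi[0,1,s]$. The sign rule therefore gives

$$|\Pi[0,1,1,s]|\le\Pi[0,1,s]\le\frac{1-\Pi(s)}s.$$

It follows that $0<\Gamma_1(0)\le9/8$ and $\Gamma_1(0)-\Gamma_1(s)\ge0.87(1-\Pi(s))$. Hence

$$\Gamma_1(s)\le\Gamma_1(0)\big(1-0.77(1-\Pi(s))\big).$$

Since $\Theta(0)>0$, we also have $\gamma\Gamma_1(0)<1+\zeta\Gamma_0(0)$. Combining these estimates gives

$$\Theta(s)\ge0.77(1-e^{-s})-0.06s\qquad(0\le s\le2).\tag{4.4}$$

Now let $s\ge2$. Then $D\ge Q-2a\varepsilon\eta T_K$ and $m_0\ge(s-1)^2-0.13(s-1)$. The inequality $D(0)>0$ gives $2a\varepsilon\eta T_K(0)<\frac98(1+\zeta)\,4\beta v^2$. Also, $T_K\le4/u$ gives $T_K/T_K(0)\le0.055$. So $2a\varepsilon\eta T_K\le0.07\cdot4\beta v^2$, and

$$\Theta(s)\ge1-\frac{0.2}{s-1}\qquad(s\ge2).\tag{4.5}$$

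*Step 4: the choice of the $t_j$.* Put $E(s)=(1+\varkappa s)W(s)$, so that $\eta(2\beta u+\varepsilon+a)W_K=2\beta v\delta E$. We have $E(0)=1$, and $0\le E\le0.113$ for $s\ge1$. Define

$$\varsigma=1+\delta E[0,1]\in[0.81,1],\qquad\chi=2\beta\varsigma(v+\varepsilon),\qquad\Psi(u)=(a-\varepsilon-2\beta v\delta-\chi)+\frac{\chi\varepsilon}{u+\varepsilon}.$$

The constant in parentheses is positive, because $2\beta v\delta+\chi\le2\varepsilon+2.38\beta v<2.6\varepsilon$.

The function $1/(1+\varepsilon-\cos\theta)$ is a multiple of a Poisson kernel, so its cosine coefficients $\gamma_j$ are positive and decay geometrically. Subtracting it from its value at $\theta=0$ and dividing by $u$ gives $1/(u+\varepsilon)=\varepsilon\sum_{j\ge1}\gamma_jW_j$. Thus $\Psi=\sum_jt_jW_j$ with $t_j\ge0$, and

$$\sum_jt_j\le\sum_jj^2t_j=\Psi(0)\le a-\varepsilon\le a(1-\eta).$$

This is (C1).

With this choice, $Y=2\beta u+2\beta v\delta(E-1)-\chi u/(u+\varepsilon)$ vanishes at $u=0$ and at $u=v$. Write $Y=2\beta(u-v)\,y(s)$ and $\omega=\varepsilon/(u+\varepsilon)\ge3.5/(s+3.5)$. Then

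$$y=1-\varsigma\omega+\delta E[1,s]=\varsigma(1-\omega)+\delta s\,E[0,1,s].\tag{4.6}$$

Since $D=4\beta(u-v)^2\Theta$, condition (C2) follows once we show $y^2\le\Theta$.

*Step 5: comparison.* Let $s\le2$. By (4.3),

$$|E[0,1,s]|=\big|W[0,1,s]+\varkappa W[1,s]\big|\le5.6,\qquad E[1,s]=(1+\varkappa)W[1,s]+\varkappa W(s)\in[-1.09,\,0.42].$$

As $E[0,1]\in[-1,-0.88]$, we also get $|sE[0,1,s]|=|E[1,s]-E[0,1]|\le1.42$. So (4.6) yields

$$|y|\le\frac s{s+3.5}+\min\{1.07s,\ 0.27\}.$$

This gives $y^2\le0.47s$ on $[0,\frac14]$. Using $(s+3.5)^2\ge14s$, it gives $y^2\le0.073+0.226s$ on $[\frac14,2]$. The right-hand side of (4.4) is concave and vanishes at $0$. It exceeds $0.155$ at $s=\frac14$ and $0.545$ at $s=2$. Hence it dominates both bounds.

Finally, let $s\ge2$. Then $\delta|E[1,s]|\le0.022/(s-1)$ and $0.515/(s-1)\le\varsigma\omega\le1$. By (4.6), $|y|\le1-0.49/(s-1)$, and (4.5) gives $y^2\le\Theta$. ∎

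**Theorem 4.9** (Exact threshold). *Let $\beta\ge3/4$ and $\ell=L$. Then iPiano converges for $\alpha L<a_H(\beta)$ and fails for $\alpha L>a_H(\beta)$. In particular, $a^*=a_H$, and the threshold is unchanged if only problems with $g=0$ are admitted.*

*Proof.* Failure is Lemma 4.7. If $a_H=a_0$, convergence is Theorem 4.4. Otherwise, apply Lemma 4.8 and Theorem 3.5 with $\max\{a_0,\alpha L\}<a<a_H$. ∎

The pitch of the helix cannot be dispensed with.

**Corollary 4.10.** *There are values of $\beta$ arbitrarily close to $1$ with $a^*(\beta)<a_P(\beta)$.*

*Proof.* Let $K$ be large. As $\beta$ increases, $u_*$ passes from $u_{K-1}$ to $u_K$. By continuity and the convexity of $A$, some $\beta$ on the way has $A(u_K)=A(u_{K-1})=a_P$.

For $a=a_P$, the roots of $Q$ are $u_K$ and $u_{K-1}$. Choose $v$ between them. With $\Pi$ as in Step 2 above, $T_K(v)=T_K(0)\Pi(1)Q(v)/Q(0)$ and $\Pi(1)\le e^{-1}$. Hence

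$$Q(0)D_K(v)-Q(v)D_K(0)=2a\varepsilon Q(v)\Big[2K(K-1)\big(1-\Pi(1)\big)-q\big(K^2-W_K(v)\big)\Big]<0.$$

Both inequalities in (4.1) are strict, so they persist for slightly smaller $a$. ∎

## 5. Numerical values

The table evaluates the bounds of Theorem 4.4 at the positive inertial parameters used in the denoising experiments of [11]. Values are rounded to five decimals. The last column gives the order of the polygon that attains $a_P$.

| $\beta$ | known bound $2(1-\beta)$ | $a_0$ | $a_P$ | $K$ |
|---|---|---|---|---|
| 0.20 | 1.6 | 2.36881 | 2.36977 | 3 |
| 0.40 | 1.2 | 2.14882 | 2.15300 | 6 |
| 0.60 | 0.8 | 1.54352 | 1.54352 | 10 |
| 0.80 | 0.4 | 0.79444 | 0.79444 | 23 |
| 0.95 | 0.1 | 0.19993 | 0.19993 | 100 |

The two-dimensional example in [11] uses $\beta=0.75$ with the boundary value $\alpha=2(1-\beta)/L$. That choice lies outside the range proved there, and well inside the range of Theorem 4.4.

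## 6. Conclusions

With a known Lipschitz constant, iPiano can be run with any step size below $a_0(\beta)/L$. For the usual inertial parameters this is almost twice the previous bound, and for no $\beta$ can it be improved by more than one percent. For small and for large inertia we have found the exact threshold, and the proximal step does not lower it. With lazy backtracking, the original constant is already optimal.

Three points remain open. For $2/\sqrt3-1<\beta<3/4$, we know $a^*$ exactly only at the finitely many values with $u_*=u_K$. We have not examined the behavior at the threshold itself. Finally, our proof uses (3.1), so it does not cover functions whose gradient is $L$-Lipschitz only on $\operatorname{dom}g$.
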